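\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bbS}{\mathbb{S}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\siid}{\sigma_{\mathrm{iid}}}
\newcommand{\smkv}{\sigma_{\mathrm{Mkv}}}
\newcommand{\rms}[1]{|\!|\!| #1 |\!|\!|}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\trace}{trace}

\title{\bf A short proof of the accelerated and instance-optimal\\ rate for policy evaluation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Li, Lan and Pananjady showed that their variance-reduced fast temporal difference (VRFTD) algorithm evaluates a policy with linear features using a number of iterations linear in the effective horizon and an instance-optimal number of samples. We give a short, self-contained proof of this theorem, for the same algorithm, with weaker conditions on the parameters and smaller constants. The original argument extracts the fast rate from cancellations produced by operator extrapolation. Ours does not need them. The mean temporal difference operator is cocoercive, so the extrapolation term can be disposed of by one use of the Cauchy--Schwarz inequality. The theorem therefore holds for every extrapolation weight in $[-1,1]$, including zero. The same argument also recovers their theorem for Markovian observations.
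\end{abstract}

\section{Introduction}

Many reinforcement learning methods must repeatedly estimate the discounted value of a fixed policy from observed transitions. When there are many states, the estimate is sought in the span of a few features and is usually computed by some form of temporal difference (TD) learning. Apart from the error due to the choice of features, such a method makes two errors. The \emph{deterministic error} is what remains of the initialization, and the \emph{stochastic error} comes from sampling.

Li, Lan and Pananjady \cite{LLP} proved lower bounds for both. Their main theorem \cite[Theorem~3, Section~4.2]{LLP} shows that a single algorithm, VRFTD, attains the two bounds together when the features are well conditioned. Its iteration count is linear in the effective horizon $(1-\gamma)^{-1}$, and its leading stochastic error is within a constant of the local minimax risk.

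VRFTD combines variance reduction with operator extrapolation, a device from the theory of monotone variational inequalities. Most of the work in the original proof goes into tracking the cancellations that extrapolation produces and protecting them from the noise. This suggests a question:
\begin{center}
\emph{Can the guarantee for VRFTD be proved without using these cancellations?}
\end{center}
We show that it can, and that the resulting proof is much shorter.

\subsection{Related work}

TD learning is due to Sutton \cite{Sutton}. Its analysis with linear features goes back to Tsitsiklis and Van Roy \cite{TVR}, who used the nonexpansiveness of the transition matrix in the stationary norm. Finite-sample bounds appear in \cite{BRS,LS,STNM}, among many other works, and instance-dependent bounds in \cite{Khamaru,MPW,MPWB}. VRFTD has since been carried over to distributional TD learning, with the extrapolation step retained \cite{JPYZ}. We know of no earlier proof of the theorem of \cite{LLP} other than the original one.

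It is already known that TD tolerates stepsizes that do not shrink with $1-\gamma$; see \cite{LS}, and \cite{KB} for the sharp range. The work closest to ours in spirit is that of Mustafin, Olshevsky and Paschalidis \cite{MOP}. Using the gradient splitting of \cite{LO}, they analyze variance-reduced TD without extrapolation, with a constant stepsize and an epoch length linear in the horizon. Their results concern a different algorithm, and their statistical term is not the local minimax risk, so they do not yield the theorem considered here.

The tools in our proof are standard. The identity minus a nonexpansive map is cocoercive \cite[Chapter~4]{BC}, and our Lemma~\ref{lem:basic}(b) is a quantitative form of this fact. The shifted iterate $z_t$ used below is the usual change of variables between extrapolated updates \cite{MT,KLL} and Popov's method \cite{Popov}; see \cite[Section~2.2]{TL}. Recentering comes from SVRG \cite{JZ}, and geometrically growing batches appear in its streaming version \cite{FGKS}. Comparing an epoch with the zero of its recentered operator follows \cite{Wainwright,Khamaru,LLP}. Our contribution is to combine cocoercivity with the change of variables so as to replace the analysis of extrapolation in \cite{LLP}, with no loss in the result.

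\subsection{Contributions and organization}

\begin{itemize}
\item \textbf{A short proof in the i.i.d.\ setting.} Theorem~\ref{thm:iid} contains \cite[Theorem~3]{LLP}. The core of its proof is inequality~\eqref{eq:key}, which bounds an extrapolated step of size $\eta$ by one third of a plain step of size $3\eta$.
\item \textbf{The role of extrapolation.} The proof covers all weights $\lambda\in[-1,1]$ at once. In particular, the rate does not require extrapolation.
\item \textbf{The Markovian setting.} Replacing the moment bounds for a batch gives Theorem~\ref{thm:mkv}, which contains \cite[Theorem~4]{LLP} and drops one of its hypotheses.
\end{itemize}
No result of \cite{LLP} is used. Its lower bounds are separate statements, and we do not reprove them. Section~\ref{sec:setting} fixes the setting, Sections~\ref{sec:iid} and~\ref{sec:mkv} state the two theorems, and Section~\ref{sec:proofs} proves them. One routine lemma for the Markovian case is proved in the appendix.

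\subsection{Notation}

We write $\|\cdot\|_2$ for the Euclidean and spectral norms. For a positive definite matrix $H$, put $\langle x,y\rangle_H=x^\top Hy$ and $\|x\|_H^2=\langle x,x\rangle_H$. The extreme eigenvalues of a symmetric matrix are $\lambda_{\min}$ and $\lambda_{\max}$.

\section{Background and problem setting}\label{sec:setting}

The setting and assumptions are those of \cite{LLP}.

\subsection{Markov reward process and policy evaluation}

Let $P$ be the transition matrix of an ergodic chain on $\{1,\dots,D\}$. Its stationary distribution $\pi$ has smallest entry $\pi_{\min}>0$, and $\Pi=\diag(\pi)$. A transition from $s$ to $s'$ earns the reward $R(s,s')$, and $r(s)=\sum_{s'}P(s,s')R(s,s')$. For a discount factor $\gamma\in(0,1)$, the value function $v^*$ solves $(I-\gamma P)v^*=r$.

\subsection{Linear function approximation}

The feature matrix $\Psi\in\R^{d\times D}$ has columns $\psi(s)$ and linearly independent rows, which span a subspace $\bbS\subseteq\R^D$. A parameter $\theta$ represents $v=\Psi^\top\theta$, and accents and indices carry over from $\theta$ to $v$. Set
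\[
B=\Psi\Pi\Psi^\top,\quad \beta=\lambda_{\max}(B),\quad \mu=\lambda_{\min}(B),\quad \Phi=B^{-1/2}\Psi,\quad M=\gamma\Phi\Pi P\Phi^\top .
\]
Then $\|\Psi^\top x\|_\Pi=\|x\|_B$, and the rows of $\Phi$ form a $\Pi$-orthonormal basis of $\bbS$. The mean TD operator and its linear part are
\begin{equation}\label{eq:A}
g(\theta)=\Psi\Pi(I-\gamma P)(\Psi^\top\theta-v^*),\qquad A=\Psi\Pi(I-\gamma P)\Psi^\top=B^{1/2}(I-M)B^{1/2}.
\end{equation}
By Lemma~\ref{lem:basic} below, $A$ is invertible, so $g$ has a unique zero $\bar\theta$. The quality of $\bar v$ as an approximation of $v^*$ is governed by the factor
\[
\cA(M,\gamma)=1+\lambda_{\max}\big((I-M)^{-1}(\gamma^2I-MM^\top)(I-M)^{-\top}\big).
\]

\subsection{Observation models and problem statement}

An observation is a tuple $\xi=(s,s',R(s,s'))$. In the \emph{i.i.d.\ model} the observations are independent, with $s\sim\pi$ and $s'\sim P(s,\cdot)$. In the \emph{Markovian model} they are the successive transitions $\xi_j=(s_j,s_{j+1},R(s_j,s_{j+1}))$ of one trajectory with $s_0\sim\pi$. The sampled operator and its linear part are
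\[
\widetilde g(\theta,\xi)=A(\xi)\theta-R(s,s')\psi(s),\qquad A(\xi)=\psi(s)\big(\psi(s)-\gamma\psi(s')\big)^\top .
\]
When $s\sim\pi$, their means are $g(\theta)$ and $A$.

\begin{assumption}\label{ass:var}
For $s\sim\pi$ and all $x\in\R^d$, we have $\E\|(A(\xi)-A)x\|_2^2\le\varsigma^2\|x\|_B^2$.
\end{assumption}

In both models, the aim is to bound $\E\|\widehat v-v^*\|_\Pi^2$ for the output $\widehat v$ of the algorithm.

\section{Policy evaluation in the i.i.d.\ setting}\label{sec:iid}

Algorithm~\ref{alg} is VRFTD, with the averaging weights prescribed in \cite[Theorem~3]{LLP}.

\begin{algorithm}[ht]
\caption{VRFTD \cite{LLP}}\label{alg}
\begin{algorithmic}
\STATE \textbf{Input:} $\widehat\theta_0=\theta^0$, stepsize $\eta>0$, weight $\lambda$, positive integers $T,m,N_1,\dots,N_K$.
\FOR{$k=1,\dots,K$}
\STATE Put $\theta_1=\widetilde\theta=\widehat\theta_{k-1}$. Let $\widehat g$ be the average of $\widetilde g(\cdot,\xi)$ over $N_k$ new observations.
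\FOR{$t=1,\dots,T$}
\STATE Let $\widetilde g_t$ be the average of $\widetilde g(\cdot,\xi)$ over $m$ new observations.
\STATE Put $F_t=\widetilde g_t(\theta_t)-\widetilde g_t(\widetilde\theta)+\widehat g(\widetilde\theta)$, with the convention $F_0=F_1$.
\STATE Put $\theta_{t+1}=\theta_t-\eta\,[F_t+\lambda(F_t-F_{t-1})]$.
\ENDFOR
\STATE Put $\widehat\theta_k=\frac1T\sum_{t=2}^{T+1}\theta_t$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

The stochastic error is measured by
\[
\siid^2=\trace\big((I-M)^{-1}\Sigma_{\mathrm{iid}}(I-M)^{-\top}\big),\qquad \Sigma_{\mathrm{iid}}=\operatorname{cov}\big[B^{-1/2}\widetilde g(\bar\theta,\xi)\big].
\]

\begin{theorem}\label{thm:iid}
In the i.i.d.\ model, let Assumption~\ref{ass:var} hold and let $K,N$ be positive integers. Suppose that $|\lambda|\le1$ and that, for all $k\le K$,
\[
\eta\le\tfrac1{4\beta(1+\gamma)},\quad T\ge\tfrac{32}{\mu(1-\gamma)\eta},\quad m\ge\max\Big\{1,\tfrac{256\eta\varsigma^2}{1-\gamma}\Big\},\quad N_k\ge\max\Big\{\tfrac{25\varsigma^2}{\mu(1-\gamma)^2},(\tfrac34)^{K-k}N\Big\}.
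\]
Then, for every $\delta>0$,
\[
\E\|\widehat v_K-v^*\|_\Pi^2\le(1+\delta)\,\cA(M,\gamma)\inf_{v\in\bbS}\|v-v^*\|_\Pi^2+\big(1+\tfrac1\delta\big)\Big[(\tfrac38)^K\|v^0-\bar v\|_\Pi^2+\frac{10\,\siid^2}{N}\Big].
\]
\end{theorem}

\noindent The proof is in Section~\ref{sec:pf-iid}. The statement in \cite{LLP} requires $\lambda=1$ and has $56$, $\frac12$ and $15$ where ours has $25$, $\frac38$ and $10$. It is therefore an immediate consequence.

\paragraph{Sample complexity.}
Take the largest admissible $\eta$ and the smallest admissible $T,m,N_k$. By the bound~\eqref{eq:est} in the proof, the accuracy $\E\|\widehat v_K-\bar v\|_\Pi^2\le\epsilon$ is reached with a number of observations of order
\[
\Big(\frac{\beta}{(1-\gamma)\mu}+\frac{\varsigma^2}{(1-\gamma)^2\mu}\Big)\log\frac{\|v^0-\bar v\|_\Pi^2}{\epsilon}+\frac{\siid^2}{\epsilon}.
\]
This is the complexity that \cite{LLP} compares with its lower bounds. The same order results from $\lambda=0$, $m=1$ and $\eta=\min\{\frac1{4\beta(1+\gamma)},\frac{1-\gamma}{256\varsigma^2}\}$, which is plain variance-reduced TD with averaging. This agrees with the ablation in \cite[Section~6.1]{LLP}, where tuned runs with and without extrapolation performed alike.

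\paragraph{Comparing the two proofs.}
The original proof uses strong monotonicity and Lipschitz continuity of $g$ as separate facts. Combining them gives only $\|Ax\|_2^2\le\frac{(1+\gamma)^2\beta}{1-\gamma}\langle Ax,x\rangle$, which is too weak to pay for a term $\eta^2\|F_t\|_2^2$ when $\eta$ is of order $1/\beta$. That proof therefore sums the differences $F_{t+1}-F_t$ by parts. It then splits each difference into mean and noise, absorbs the pieces into the increments $\|\theta_{t+1}-\theta_t\|_2^2$, and repeats this for the boundary terms \cite[Section~7.5]{LLP}.

In fact $\|Ax\|_2^2\le2\beta\langle Ax,x\rangle$, so such terms are affordable and all of these steps can be skipped. Our potential is a sum of two squares, so its final value is simply discarded. The properties of $A$ that we need all follow from $\|M\|_2\le\gamma$, and Lemma~\ref{lem:basic} takes the place of the seven preliminary lemmas in \cite[Section~7.1]{LLP}.

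\section{Policy evaluation in the Markovian setting}\label{sec:mkv}

Here the batches of Algorithm~\ref{alg} are consecutive segments of the trajectory. As in \cite{LLP}, the average $\widehat g$ omits the first $n_0$ of its $N_k$ observations, and $\widetilde g_t$ omits the first $m_0$ of its $m$ observations.

\begin{assumption}\label{ass:mix}
For some $C_P>0$ and $\rho\in(0,1)$, we have $|P^j(s,s')-\pi_{s'}|\le C_P\rho^j$ for all states $s,s'$ and integers $j\ge0$.
\end{assumption}

Put $C_M=C_P\|\Psi\|_2\|I-\gamma P\|_2/\sqrt{\pi_{\min}}$. Define $\smkv^2$ like $\siid^2$, but with $\Sigma_{\mathrm{iid}}$ replaced by the long-run covariance along a stationary trajectory,
\[
\Sigma_{\mathrm{Mkv}}=\sum_{j\in\mathbb Z}B^{-1/2}\,\E\big[\widetilde g(\bar\theta,\xi_j)\widetilde g(\bar\theta,\xi_0)^\top\big]B^{-1/2}.
\]

\begin{theorem}\label{thm:mkv}
In the Markovian model, let Assumptions~\ref{ass:var} and~\ref{ass:mix} hold and let $K,N,\tau$ be positive integers. Suppose that $|\lambda|\le1$ and that, for all $k\le K$,
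\begin{gather*}
\rho^\tau\le\min\Big\{\tfrac{2(1-\rho)\varsigma}{3C_M},\tfrac{2(1-\rho)^2}{5C_M}\Big\},\qquad
\rho^{n_0}\le\tfrac{\pi_{\min}}{C_P},\qquad
\rho^{m_0}\le\min\Big\{\tfrac{\pi_{\min}}{C_P},\tfrac{\sqrt\mu\,\eta\tau\varsigma^2(1-\rho)}{C_M}\Big\},\\
\eta\le\tfrac1{4\beta(1+\gamma)},\qquad T\ge\tfrac{64}{\mu(1-\gamma)\eta},\qquad
m-m_0\ge\max\Big\{1,\tfrac{792\eta(\tau+1)\varsigma^2}{1-\gamma}\Big\},\\
N_k-n_0\ge\max\Big\{\tfrac{125(\tau+1)\varsigma^2}{\mu(1-\gamma)^2},(\tfrac34)^{K-k}N\Big\}.
\end{gather*}
\begin{itemize}
\item[(a)] If $\bar v=v^*$, then $\E\|\widehat v_K-v^*\|_\Pi^2\le(\tfrac38)^K\|v^0-\bar v\|_\Pi^2+20\,\siid^2/N$.
\item[(b)] In general, for every $\delta>0$,
\begin{align*}
\E\|\widehat v_K-v^*\|_\Pi^2&\le\Big(1+\delta+\tfrac{12(\tau+1)(1+1/\delta)}{\mu(1-\gamma)^2N^2}\Big)\cA(M,\gamma)\inf_{v\in\bbS}\|v-v^*\|_\Pi^2\\
&\quad+\big(1+\tfrac1\delta\big)\Big[(\tfrac38)^K\|v^0-\bar v\|_\Pi^2+\frac{20\,\smkv^2}{N}+\frac{(60\tau^2+12\tau+12)\,\siid^2}{N^2}\Big].
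\end{align*}
\end{itemize}
\end{theorem}

\noindent The proof is in Section~\ref{sec:pf-mkv}. The statement in \cite{LLP} requires $\lambda=1$, has $206$ in place of $125$, and imposes a further condition on $\rho^{N_k-n_0}$. In its conclusion, $\frac38$ becomes $\frac12$ and the constants $12,20,60$ become $18,30,90$. Positivity of $\tau$ is forced there by the condition on $m_0$.

\section{Proofs}\label{sec:proofs}

For a random vector $x\in\R^d$, write $\rms{x}=(\E\|x\|_B^2)^{1/2}$. This is an $L^2$ norm, so it obeys the triangle inequality. All moments are finite because the state space is finite.

\subsection{Preliminary supporting lemmas}

Jensen's inequality and stationarity give $\|Pv\|_\Pi^2\le\sum_{s,s'}\pi_sP(s,s')v(s')^2=\|v\|_\Pi^2$. Extend the rows of $\Phi$ to a $\Pi$-orthonormal basis of $\R^D$. In this basis, the first $d$ rows of the matrix of $\gamma P$ have the form $[\,M\ \ L\,]$, and hence
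\begin{equation}\label{eq:block}
MM^\top+LL^\top\preceq\gamma^2I,\qquad\text{and in particular}\quad\|M\|_2\le\gamma .
\end{equation}

\begin{lemma}\label{lem:basic}
The matrix $A$ is invertible, and the following hold for all $x\in\R^d$.
\begin{itemize}
\item[(a)] $\|A\|_2\le(1+\gamma)\beta$, and $\|A^{-1}x\|_B=\|(I-M)^{-1}B^{-1/2}x\|_2\le\frac{\|x\|_2}{(1-\gamma)\sqrt\mu}$.
\item[(b)] If $0\le\alpha\le1/\beta$, then $\|x-\alpha Ax\|_2^2\le\|x\|_2^2-\alpha(1-\gamma)\|x\|_B^2$.
\end{itemize}
\end{lemma}

\begin{proof}
The singular values of $I-M$ lie in $[1-\gamma,1+\gamma]$, so \eqref{eq:A} gives invertibility and (a). For (b), put $u=B^{1/2}x$ and $y=(I-M)u$. Expanding $\|u-y\|_2^2=\|Mu\|_2^2\le\gamma\|u\|_2^2$ gives $2\langle y,u\rangle\ge\|y\|_2^2+(1-\gamma)\|u\|_2^2$. Since $Ax=B^{1/2}y$ and $\alpha\beta\le1$,
\[
\|x-\alpha Ax\|_2^2-\|x\|_2^2\le-2\alpha\langle y,u\rangle+\alpha^2\beta\|y\|_2^2\le-\alpha(1-\gamma)\|u\|_2^2 .\qedhere
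\]
\end{proof}

The next bound is due to Mou, Pananjady and Wainwright \cite{MPW} and is quoted without proof in \cite{LLP}. We include a proof for completeness.

\begin{lemma}\label{lem:approx}
$\|\bar v-v^*\|_\Pi^2\le\cA(M,\gamma)\inf_{v\in\bbS}\|v-v^*\|_\Pi^2$.
\end{lemma}

\begin{proof}
Let $(u,h)\in\R^d\times\R^{D-d}$ be the coordinates of $\bar v-v^*$ in the basis above. The left side is $\|u\|_2^2+\|h\|_2^2$, and the infimum is $\|h\|_2^2$. The equation $g(\bar\theta)=0$ reads $(I-M)u=Lh$. So $\|u\|_2^2\le\|(I-M)^{-1}L\|_2^2\|h\|_2^2\le(\cA(M,\gamma)-1)\|h\|_2^2$, by \eqref{eq:block}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:iid}}\label{sec:pf-iid}

Put $\sigma_k=\rms{A^{-1}\widehat g(\bar\theta)}$, where $\widehat g$ is the average formed in epoch $k$.

\begin{proposition}\label{prop:epoch}
Under the hypotheses of Theorem~\ref{thm:iid}, every epoch satisfies
\begin{equation}\label{eq:epoch}
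\rms{\widehat\theta_k-\bar\theta}\le\tfrac12\rms{\widehat\theta_{k-1}-\bar\theta}+\tfrac54\sigma_k .
\end{equation}
\end{proposition}

We first deduce the theorem. Square \eqref{eq:epoch} using $(a+b)^2\le\frac32a^2+3b^2$, and iterate:
\begin{equation}\label{eq:unroll}
\E\|\widehat v_K-\bar v\|_\Pi^2\le(\tfrac38)^K\|v^0-\bar v\|_\Pi^2+5\sum_{k=1}^K(\tfrac38)^{K-k}\sigma_k^2 .
\end{equation}
The vector $\widehat g(\bar\theta)$ is an average of $N_k$ independent centered vectors. So the identity in Lemma~\ref{lem:basic}(a) gives $\sigma_k^2=\siid^2/N_k\le(\frac43)^{K-k}\siid^2/N$. As $\frac38\cdot\frac43=\frac12$, we obtain
\begin{equation}\label{eq:est}
\E\|\widehat v_K-\bar v\|_\Pi^2\le(\tfrac38)^K\|v^0-\bar v\|_\Pi^2+10\,\siid^2/N .
\end{equation}
The theorem now follows from Lemma~\ref{lem:approx} and Young's inequality,
\begin{equation}\label{eq:young}
\|\widehat v_K-v^*\|_\Pi^2\le(1+\delta)\|\bar v-v^*\|_\Pi^2+(1+\tfrac1\delta)\|\widehat v_K-\bar v\|_\Pi^2 .
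\end{equation}

\subsubsection{Proof of Proposition~\ref{prop:epoch}}

Fix an epoch. Let $\widehat A$ and $A_t$ be the linear parts of $\widehat g$ and $\widetilde g_t$, and put
\[
\underline\theta=\widetilde\theta-A^{-1}\widehat g(\widetilde\theta),\qquad e=\widetilde\theta-\bar\theta,\qquad w=\underline\theta-\bar\theta .
\]
We will show that
\begin{equation}\label{eq:two}
\rms{w}\le\sigma_k+\tfrac15\rms{e}\qquad\text{and}\qquad\rms{\widehat\theta_k-\underline\theta}\le\tfrac14\rms{\widetilde\theta-\underline\theta}.
\end{equation}
These suffice, because they give $\rms{\widehat\theta_k-\bar\theta}\le\frac14\rms{e-w}+\rms{w}\le\frac14\rms{e}+\frac54\rms{w}\le\frac12\rms{e}+\frac54\sigma_k$.

\paragraph{Step 1: recentering.}
Since $\widehat g(\widetilde\theta)=\widehat g(\bar\theta)+\widehat Ae$, we have
\[
w=-A^{-1}\widehat g(\bar\theta)-A^{-1}(\widehat A-A)e .
\]
The batch is independent of $e$, so Assumption~\ref{ass:var} gives
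\begin{equation}\label{eq:noise1}
\E\|(\widehat A-A)e\|_2^2\le\tfrac{\varsigma^2}{N_k}\rms{e}^2\le\tfrac{\mu(1-\gamma)^2}{25}\rms{e}^2 .
\end{equation}
Lemma~\ref{lem:basic}(a) now yields the first bound in \eqref{eq:two}.

\paragraph{Step 2: the inner loop.}
Put $x_t=\theta_t-\underline\theta$. Then $\widehat g(\widetilde\theta)=Ax_1$, and so
\[
F_t=Ax_t+\varepsilon_t,\qquad\text{where}\quad\varepsilon_t=(A_t-A)(x_t-x_1).
\]
For the analysis only, append one more update with $A_{T+1}=A$. In terms of $z_t=x_t+\lambda\eta F_{t-1}$, the update is $z_{t+1}=z_t-\eta F_t$. Let $V_t=\|z_t\|_2^2+\eta^2\|F_{t-1}\|_2^2$. Since $-2\lambda\langle F_t,F_{t-1}\rangle\le\|F_t\|_2^2+\|F_{t-1}\|_2^2$,
\begin{equation}\label{eq:key}
V_{t+1}-V_t\le-2\eta\langle F_t,x_t\rangle+3\eta^2\|F_t\|_2^2=\tfrac13\big(\|x_t-3\eta F_t\|_2^2-\|x_t\|_2^2\big).
\end{equation}
Expand the square and apply Lemma~\ref{lem:basic}(b) with $\alpha=3\eta$ to get
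\begin{equation}\label{eq:step}
V_{t+1}-V_t\le-\eta(1-\gamma)\|x_t\|_B^2+\eta Q_t,\qquad Q_t=3\eta\|\varepsilon_t\|_2^2-2\langle\varepsilon_t,x_t-3\eta Ax_t\rangle .
\end{equation}
As $F_0=F_1=Ax_1$, the same lemma with $\alpha=(1-\lambda)\eta$, together with $\eta\|A\|_2\le\frac14$, gives
\begin{equation}\label{eq:init}
V_2=\|x_1-(1-\lambda)\eta Ax_1\|_2^2+\eta^2\|Ax_1\|_2^2\le\tfrac{17}{16}\|x_1\|_2^2\le\tfrac{17}{16\mu}\|x_1\|_B^2 .
\end{equation}
Given the earlier batches, $x_1$ and $x_t$ are fixed and $\varepsilon_t$ is centered. Hence
\begin{equation}\label{eq:noise2}
\E Q_t\le\tfrac{3\eta\varsigma^2}{m}\rms{x_t-x_1}^2\le\tfrac3{128}(1-\gamma)\big(\rms{x_t}^2+\rms{x_1}^2\big).
\end{equation}
Let $X=\frac1T\sum_{t=2}^{T+1}\rms{x_t}^2$ and $Y=\rms{x_1}^2$. Sum \eqref{eq:step} over $t=2,\dots,T+1$, take expectations, discard $V_{T+2}\ge0$, and divide by $\eta(1-\gamma)T\ge32/\mu$. This gives
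\[
X\le\tfrac{17}{512}Y+\tfrac3{128}(X+Y),\qquad\text{so}\qquad X\le\tfrac{29}{500}Y\le\tfrac1{16}Y .
\]
By convexity, $\rms{\widehat\theta_k-\underline\theta}^2\le X$. This proves the second bound in \eqref{eq:two}. \qed

\subsection{Proof of Theorem~\ref{thm:mkv}}\label{sec:pf-mkv}

Independence was used only in \eqref{eq:noise1}, in \eqref{eq:noise2}, and in the evaluation of $\sigma_k$. We replace these three estimates using the following standard covariance calculation.

\begin{lemma}\label{lem:batch}
Let $f$ be an $\R^d$-valued function of one observation, with $\|\E[f(\xi_j)\mid s_0=s]\|_2\le\kappa\rho^j$ for all $s$ and $j\ge0$. Put $c_j=\E\langle f(\xi_0),f(\xi_j)\rangle$ for the stationary chain. Then
\[
|c_j|\le\min\{c_0,\ \kappa\sqrt{c_0}\,\rho^{j-1}\}\qquad(j\ge1).
\]
Consider a batch that omits $\ell$ observations, where $C_P\rho^\ell\le\pi_{\min}$, and let $\bar f$ be the average of $f$ over the next $n$. If $\cF$ is the history up to and including the first state of the batch, then
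\[
\|\E[\bar f\mid\cF]\|_2\le\frac{\kappa\rho^\ell}{(1-\rho)n},\qquad
\E\big[\|\bar f\|_2^2\mid\cF\big]\le\frac2n\Big(c_0+2\sum_{j=1}^{n}\big(1-\tfrac jn\big)c_j\Big).
\]
\end{lemma}

\noindent The proof is in Appendix~\ref{app}. To apply the lemma, let $(f,v)$ be either $\big((A(\cdot)-A)x,\ \Psi^\top x\big)$ or $\big(\widetilde g(\bar\theta,\cdot),\ \bar v-v^*\big)$. In both cases, averaging over $s_{j+1}$ and then $s_j$ gives
\begin{equation}\label{eq:kappa}
\|\E[f(\xi_j)\mid s_0=s]\|_2=\big\|\Psi\diag\big(P^j(s,\cdot)-\pi\big)(I-\gamma P)v\big\|_2\le C_M\rho^j\|v\|_\Pi ,
\end{equation}
where the second case uses $g(\bar\theta)=0$.

\paragraph{The epoch bound.}
Take $f=(A(\cdot)-A)x$, so that $c_0\le\varsigma^2\|x\|_B^2$ and $\kappa=C_M\|x\|_B$. Splitting the sum at $j=\tau$ gives
\[
\sum_{j\ge1}|c_j|\le\Big(\tau\varsigma^2+\frac{C_M\varsigma\rho^\tau}{1-\rho}\Big)\|x\|_B^2\le(\tau+\tfrac23)\varsigma^2\|x\|_B^2 .
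\]
Hence, for every fixed or $\cF$-measurable $x$,
\begin{equation}\label{eq:mult}
\E\big[\|\bar f\|_2^2\mid\cF\big]\le\frac{5(\tau+1)\varsigma^2}{n}\|x\|_B^2 .
\end{equation}
With $x=e$ and $n=N_k-n_0$, this gives $\E\|(\widehat A-A)e\|_2^2\le\frac{\mu(1-\gamma)^2}{25}\rms{e}^2$. So Step~1 goes through.

For Step~2, take $x=x_t-x_1$ and $n=m-m_0$. By \eqref{eq:mult}, Lemma~\ref{lem:batch}, and the conditions on $m$ and $m_0$,
\[
3\eta\,\E\big[\|\varepsilon_t\|_2^2\mid\cF\big]\le\tfrac{15(1-\gamma)}{792}\|x\|_B^2,\qquad
\|\E[\varepsilon_t\mid\cF]\|_2\le\tfrac{\sqrt\mu\,\eta\tau\varsigma^2}{m-m_0}\|x\|_B\le\tfrac{\sqrt\mu(1-\gamma)}{792}\|x\|_B .
\]
Both bounds are trivial for the appended update. Lemma~\ref{lem:basic}(b) gives $\|x_t-3\eta Ax_t\|_2\le\|x_t\|_B/\sqrt\mu$. Therefore
\[
\E[Q_t\mid\cF]\le\tfrac{1-\gamma}{792}\big(15\|x\|_B^2+2\|x\|_B\|x_t\|_B\big)\le\tfrac{1-\gamma}{792}\big(16\|x\|_B^2+\|x_t\|_B^2\big)\le\tfrac{1-\gamma}{24}\big(\|x_t\|_B^2+\|x_1\|_B^2\big).
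\]
Inequalities \eqref{eq:step} and \eqref{eq:init} hold pathwise. Summing as before, now with $\eta(1-\gamma)T\ge64/\mu$, gives $X\le\frac{17}{1024}Y+\frac1{24}(X+Y)$. Thus $X\le\frac{179}{2944}Y\le\frac1{16}Y$. So \eqref{eq:two} holds, and with it \eqref{eq:epoch} and \eqref{eq:unroll}.

\paragraph{The stochastic error.}
Take $f=(I-M)^{-1}B^{-1/2}\widetilde g(\bar\theta,\cdot)$ and $n=N_k-n_0$. Then
\[
\sigma_k^2=\E\|\bar f\|_2^2,\qquad c_0=\siid^2,\qquad c_0+2\sum_{j\ge1}c_j=\smkv^2 .
\]
By \eqref{eq:kappa} and Lemma~\ref{lem:basic}(a), we may take $\kappa=C_Mb$, where $b=\frac{\|\bar v-v^*\|_\Pi}{(1-\gamma)\sqrt\mu}$.

If $\bar v=v^*$, then $c_j=0$ for $j\ge1$. Hence $\sigma_k^2\le2\siid^2/n$, and \eqref{eq:unroll} gives part (a).

In general, Lemma~\ref{lem:batch} gives $\sigma_k^2\le2\smkv^2/n+4n^{-2}\sum_{j\ge1}j|c_j|$. Split the sum at $j=\tau$ and use $\sum_{j>\tau}j\rho^{j-1}\le\frac{(\tau+1)\rho^\tau}{(1-\rho)^2}\le\frac{2(\tau+1)}{5C_M}$ to get
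\[
4\sum_{j\ge1}j|c_j|\le4\tau^2\siid^2+\tfrac85(\tau+1)\,b\,\siid\le4\tau^2\siid^2+\tfrac45(\tau+1)(\siid^2+b^2)=:H .
\]
Insert $\sigma_k^2\le2\smkv^2/n+H/n^2$ and $n\ge(\frac34)^{K-k}N$ into \eqref{eq:unroll}. The two geometric series have ratios $\frac12$ and $\frac23$, so
\[
\E\|\widehat v_K-\bar v\|_\Pi^2\le(\tfrac38)^K\|v^0-\bar v\|_\Pi^2+\frac{20\,\smkv^2}{N}+\frac{15H}{N^2}.
\]
Part (b) follows from \eqref{eq:young}, on applying Lemma~\ref{lem:approx} both there and to $b^2$. \qed

\section{Discussion}

In this proof, the linear dependence on the horizon comes from Lemma~\ref{lem:basic}(b), which is a property of the TD operator itself. The instance-optimal stochastic error comes from recentering. Extrapolation enters only as a perturbation.

This conclusion is specific to on-policy evaluation. The bound $\|M\|_2\le\gamma$ rests on the stationarity of $\pi$, and a general strongly monotone operator need not be cocoercive with a comparable constant. For such operators our argument does not replace the analyses of extrapolation in \cite{MT,KLL}. We have also not addressed the question, raised in \cite{LLP}, of whether the factor $\beta/\mu$ in the iteration count is necessary.

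\appendix

\section{Proof of Lemma~\ref{lem:batch}}\label{app}

The bound $|c_j|\le c_0$ is the Cauchy--Schwarz inequality. For $j\ge1$, conditioning on $(s_0,s_1)$ gives $c_j=\E\langle f(\xi_0),\E[f(\xi_j)\mid s_1]\rangle$, and so $|c_j|\le\sqrt{c_0}\,\kappa\rho^{j-1}$.

Given $\cF$, the batch is a chain started at a known state $s$, and $\bar f$ is distributed as $\frac1n\sum_{j=\ell}^{\ell+n-1}f(\xi_j)$ given $s_0=s$. Summing $\kappa\rho^j/n$ over $j\ge\ell$ bounds the conditional mean.

By Assumption~\ref{ass:mix} and the condition on $\ell$, we have $P^\ell(s,\cdot)\le2\pi$ entrywise. Thus any nonnegative function of $(s_\ell,s_{\ell+1},\dots)$ has conditional expectation at most twice its stationary expectation. For the stationary chain, expanding the square gives $\E\|\bar f\|_2^2=\frac1n\big(c_0+2\sum_{j=1}^n(1-\frac jn)c_j\big)$. \qed

\end{document}
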